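# Self-Adjusting Box Trees: The Optimal Deterministic Competitive Ratio in Fixed Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented KD trees (Fu et al., 2024) use predicted frequencies to speed up the lookup of single points. Spatial indexes also answer range, nearest neighbor and ray queries, and there a tree fitted to the workload can be polynomially faster than a generic one. We ask how much of this gain requires predictions. We study *box trees*, which store each point once below a hierarchy of axis-parallel bounding boxes. They include KD trees, R-trees and axis-aligned bounding volume hierarchies.

For points in $[\Delta]^d$ with $d$ fixed, we give a deterministic linear-space box tree that uses no predictions. On every sequence of updates and box-pruned searches, its cost is within a factor $2^{O(\sqrt{\log\Delta})}$ of the best box tree that knows the sequence and restructures itself along the way. For $n$ points known in advance, the factor is $2^{O(\sqrt{\log n})}=n^{o(1)}$. For every fixed $d\ge3$, we prove a matching lower bound $2^{\Omega(\sqrt{\log\Delta})}$ for deterministic online algorithms, using only orthogonal range queries.

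On a fixed point set, a second structure of near-linear size is within a factor $\log^{O(1)}\Delta$ of every box tree that changes only by complete rebuilds. Finally, we give a three-dimensional workload on which every KD tree, even with perfect foresight, is slower than this second structure by a factor $n^{1/3}/\log^{O(1)}n$.

## 1 Introduction

Learned indexes [KBC+18] and learning-augmented search trees [LLW22] fit a data structure to the data or queries it is expected to see. Fu, Nguyen, Seo, Zesch and Zhou [FNS+24] brought frequency predictions to KD trees and analyzed the time to look up a point. For lookups in fixed dimension, a balanced tree already takes $O(\log n)$ time, so predictions can save at most a logarithmic factor. For geometric searches, much more is at stake.

**Box trees.** KD trees [Ben75], R-trees [Gut84] and axis-aligned bounding volume hierarchies are all searched in the same way. Each node has a box containing the data below it, and the search skips the node when the box shows that it need not look inside. Following [ABG+02], we call such a structure a box tree. Sibling boxes are disjoint in a KD tree, but in general they may overlap.

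**Skewed workloads.** Consider a $\sqrt n\times\sqrt n$ grid, with queries that are lines between consecutive rows or consecutive columns. If all queries have the same direction, a suitable tree answers each in $O(\log n)$ time. However, every node with two points below it is met by one of these $O(\sqrt n)$ lines. Any fixed tree therefore pays $\Omega(\sqrt n)$ on average in one of the two directions. Gaps of this kind motivate learned spatial indexes [DNAK20] and indexes that reorganize as queries arrive [HNAM18, ZMIK23].

**The value of predictions.** No oracle can reveal more than the entire request sequence. The largest possible benefit of predictions is therefore the competitive ratio between online and offline trees. This is the spatial form of the dynamic optimality question for binary search trees [ST85]. For binary search trees, a logarithmic ratio is immediate. For box trees in two or more dimensions, we know of no previous subpolynomial bound.

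### 1.1 Our Contributions

Throughout, the dimension $d$ is fixed and coordinates come from a universe of size $\Delta$. Both sides of every comparison pay for searching and for restructuring.

**Competing with perfect foresight.** We introduce the *rotor tree*. Each of its nodes has at most $d$ possible parents and cycles through them in response to the searches. The tree is deterministic, uses linear space, and is $2^{O(\sqrt{\log\Delta})}$-competitive with every offline box tree (Theorem 2.1). The same algorithm handles any mixture of insertions, deletions, range queries of any shape, and nearest neighbor queries. When box tests are efficient, the bound also holds for its running time.

**Optimality.** For $d\ge3$, every deterministic online box tree has ratio $2^{\Omega(\sqrt{\log\Delta})}$, even with unlimited computation (Theorem 2.2). The proof uses orthogonal range queries on a grid. The optimal deterministic ratio is thus $2^{\Theta(\sqrt{\log\Delta})}$, which is larger than every polylogarithm and smaller than every polynomial.

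**Competing with trained trees.** A learning-augmented tree is usually built from an estimated query distribution and left alone until it is retrained. On a fixed point set, a second algorithm is $O(\log^{2d+3}\Delta)$-competitive with all such trees, using near-linear space (Theorem 3.1).

**KD trees do not suffice.** There is a three-dimensional workload on which every tree with disjoint sibling boxes loses a factor $\Omega(n^{1/3}/\log n)$ to one fixed box tree (Theorem 3.2). This holds even if the tree knows the future and restructures. On that workload, allowing overlap is worth polynomially more than any oracle.

**Comparison to [FNS+24] and [FKP25].** The robustness guarantee of [FNS+24] compares a tree with bad predictions to an oblivious tree. Corollary 3.3 instead compares it to the offline optimum, for all of the queries above. For lookups alone our factors exceed $\log n$, so they do not improve the bounds of [FNS+24].

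The closest guarantee for range queries is due to Fotakis, Kalavas and Psarros [FKP25]. From samples of a fixed query distribution, they build a static partition tree whose visiting number is within $O(\log n)$ of optimal. Their measure charges a node only if the range splits its point set, and it does not include the time to decide this. Our measure charges for every box the search examines. The two differ greatly. All ranges in our lower bounds contain no data points, so they have visiting number one.

**Scope.** We leave open the optimal ratio in the plane and the optimal ratio of randomized algorithms. We do not compare with structures that store several copies of the data, such as range trees, and we count nodes rather than disk blocks.

## 2 Self-Adjusting Box Trees

In this section we define the model, describe the rotor tree, and state the two main bounds. Logarithms are binary, and hidden constants may depend on $d$.

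**Trees and queries.** Let $U=\{0,\dots,\Delta-1\}^d$ with $\Delta\ge2$. A *box* is a product of nonempty integer intervals in $U$. It *meets* a region of $\mathbb R^d$ if its convex hull does. A *box tree* on $P\subseteq U$ is a rooted tree, of arbitrary degrees, with one leaf for each point of $P$. The root is an internal node and carries the box $U$. Every other node carries the smallest box containing the points below it. Looser boxes would only make a competitor slower.

A *query* is a family $Q$ of boxes that contains $U$ and is closed under enlargement: if $B\in Q$ and $B\subseteq B'$, then $B'\in Q$. The search *opens* each internal node whose box is in $Q$ and examines its children. Apart from the root, the standard searches open the following boxes.

- Reporting the points of a region $R$ opens the boxes that meet $R$.
- Counting or summing over $R$ opens the boxes that meet both $R$ and its complement.
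- Best-first search for $k$ nearest neighbors [HS99], with ties, opens the boxes that meet the closed ball through the $k$-th neighbor.

Two standard reductions widen the scope. If $n$ real points are known in advance, replacing coordinates by ranks gives $\Delta\le n$. Objects with distinct bounding boxes can be stored as points in dimension $2d$, by listing their lower and upper corners; this covers ray shooting. Both reductions preserve containment of boxes, so queries remain closed under enlargement.

**Cost.** A sequence $\sigma$ of insertions, deletions and queries is served starting from the empty set. Each request is served by one *step*:

1. Delete a set of internal nodes that contains the root, contains all opened nodes, and is closed under taking parents.
2. For an insertion, add the new leaf. For a deletion, remove the leaf, whose parent must have been deleted.
3. Join the remaining subtrees into a box tree using new nodes.

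The step costs one plus the number of edges deleted or created. A search that leaves the tree unchanged costs, up to a constant factor, the number of nodes it examines. Rotations, node splits, reinsertions and partial rebuilds are all steps. This is the analogue of the usual binary search tree model [Wil89, DHIP07]. We write $\mathrm{OPT}(\sigma)$ for the least cost of serving $\sigma$.

**Cells.** Fix a base $K\ge2$ and assume $\Delta=K^m$. Enlarging the universe to ensure this changes no costs, if each query is extended to all boxes that contain one of its members. A *$K$-adic interval of order $a$* has the form $\{iK^a,\dots,(i+1)K^a-1\}$. A *cell* is a product of $d$ such intervals. Its *level* is the sum of their orders, so points have level $0$ and $U$ has level $h=dm$.

A *parent cell* of a cell $u$ is obtained by enlarging one side of $u$ to the next order. Each $u\ne U$ has $d(u)$ parent cells, where $1\le d(u)\le d$, and we number them from $0$. Each cell is a parent cell of at most $dK$ cells and is contained in at most $(m+1)^d$ cells.

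**The rotor tree.** The nodes are distinct cells, and the root is $U$. Each other node $u$ has a *rotor* $r(u)\in\{0,\dots,d(u)-1\}$ and hangs from its parent cell number $r(u)$. Searches use the bounding boxes of the nodes, which lie inside their cells.

An opened node sends one of its children to that child's next parent cell. A child that has been sent away by all of its parent cells then does the same to one of its own children.

```text
Algorithm 1: Rotor tree

Attach(u):  v ← parent cell number r(u) of u
            if v is not a node: create v with r(v) = 0; Attach(v)
            make u a child of v

Detach(u):  cut u from its parent v
            if v ≠ U and v has no child: Detach(v); delete v

Push(v):    if v is a leaf: return
            u ← any child of v
            Detach(u); r(u) ← (r(u) + 1) mod d(u); Attach(u)
            if r(u) = 0: Push(u)

Insert(p):  create the leaf p with r(p) = 0; Attach(p)
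Delete(p):  Detach(p); delete p

Query(Q):   run the search and list the cells of the opened nodes
            for each listed cell v, in any order:
                if v is currently a node with a child: Push(v)
```

**Theorem 2.1.** *Fix $d$, and let $m=\lceil\sqrt{\log\Delta}\,\rceil$ and $K=2^m$. The rotor tree serves every sequence $\sigma$ at cost at most $2^{O(\sqrt{\log\Delta})}\cdot\mathrm{OPT}(\sigma)$. While it holds $n\ge1$ points, it uses $O(n)$ words of $O(\log\Delta)$ bits. If searches spend $\log^{O(1)}\Delta$ time per examined node, its total running time is also at most $2^{O(\sqrt{\log\Delta})}\cdot\mathrm{OPT}(\sigma)$.*

The proof first replaces the boxes of the offline tree by cells, which loses a factor $(Km)^{O(1)}$. A potential argument shows that, in an amortized sense, one in every $2^{O(m)}$ calls to Push travels down to a leaf. Each arrival at a leaf can then be traced back to a distinct expense of the offline tree. Our choice of $K$ balances the two losses.

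The next theorem shows that this balance cannot be improved.

**Theorem 2.2.** *Fix $d\ge3$ and let $\Delta$ be sufficiently large. There is a set of $n$ points, with $\log n=\Theta(\log\Delta)$, for which the following holds. For every deterministic online algorithm, there are arbitrarily long sequences $\sigma$, consisting of the insertions of these points followed by orthogonal range queries, on which the algorithm pays at least $2^{\Omega(\sqrt{\log\Delta})}\cdot\mathrm{OPT}(\sigma)$.*

The offline tree merges grid points in $s=\Theta(\sqrt{\log\Delta})$ stages, each along the $x$-axis or the $y$-axis. The adversary tracks a sequence of shapes that the online tree uses on a noticeable part of the grid. At each stage, the offline tree escapes the tracked shapes for good with probability at least $1/2$. A vertical segment then opens many online nodes, while an escaped offline tree opens very few.

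The main difficulty is that the online tree can use different shapes at different heights, and so imitate a randomized algorithm. We overcome this by finding a vertical scale at which the tracked shapes appear in a constant fraction of consecutive blocks. The offline tree merges its layers up to that scale.

## 3 Learning-Augmented Box Trees and KD Trees

In this section, $\sigma$ consists of $n\ge1$ insertions followed by at least one query. A *retrained tree* divides the queries into consecutive periods and serves each period with one unchanging box tree. It pays $n$ per period in addition to the cost of its searches. Let $\mathrm{FIX}(\sigma)$ be the least cost of a retrained tree, with the periods and trees chosen in hindsight.

**Theorem 3.1.** *Fix $d$. There is a deterministic online algorithm that serves every such $\sigma$ at cost $O(\log^{2d+3}\Delta)\cdot\mathrm{FIX}(\sigma)$. It uses $n\log^{O(1)}\Delta$ space. If searches spend $\log^{O(1)}\Delta$ time per examined node, its running time is $\log^{O(1)}\Delta\cdot\mathrm{FIX}(\sigma)$.*

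Here each opened node is charged directly to one point, which then looks for a route to the root that avoids the cells charged to it.

Both of our algorithms let boxes overlap, and this is necessary. Call a box tree *separated* if the boxes of any two siblings are disjoint. A KD tree that splits by comparing one coordinate with a threshold, as in [FNS+24], is separated. So are quadtrees and octrees.

**Theorem 3.2.** *For infinitely many $n$, there is a set of $n$ points with $d=3$ and $\Delta=O(n^{1/3})$, and there are arbitrarily long sequences $\sigma$ with orthogonal range queries on it, such that the following holds. Every algorithm that keeps its tree separated, even an offline one, pays $\Omega(n^{1/3}/\log n)\cdot\mathrm{FIX}(\sigma)$.*

Such an algorithm therefore pays $\Omega(n^{1/3}/\log^{10}n)$ times as much as the algorithm of Theorem 3.1.

Finally, a standard alternation argument combines the rotor tree with any predicted tree.

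**Corollary 3.3.** *Fix $d$ and let $0<\varepsilon\le1$. Let $T$ be a box tree on the $n$ points, supplied by an oracle, and let $C_T$ be the cost of serving the queries of $\sigma$ with $T$. There is a deterministic online algorithm with cost at most*
$$\min\Big\{(1+\varepsilon)\,C_T+O(n),\ \ \varepsilon^{-1}2^{O(\sqrt{\log\Delta})}\cdot\mathrm{OPT}(\sigma)\Big\}.$$

## A Additional Related Works

Box trees and R-trees with optimal worst-case time for orthogonal queries appear in [ABG+02, ABHY04]. Query distributions are used by biased range trees [DHM09] and by learned nearest neighbor structures [CD07, KPW26], all of which are static. The splay quadtree [PM12] is self-adjusting and has access bounds for point queries and approximate geometric queries. It works within a quadtree decomposition and is not compared with arbitrary box trees. Forced reinsertion [BKSS90], rotations in bounding volume hierarchies [Ken08] and adaptive indexing [HNAM18, ZMIK23] restructure spatial trees heuristically. For binary search trees, Tango trees are $O(\log\log n)$-competitive [DHIP07], and splay trees nearly match this [CHH+26].

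Several of our ingredients are borrowed. Splitting a box into products of canonical intervals is the idea behind range trees [Ben80], and optimization over dyadic boxes appears in [Don97]. The round-robin rule is that of rotor walks [PDDK96], although here it changes the tree instead of moving a walker. Trying all cheap options before making one expensive move is familiar from the weighted server problem [FR94]. Our lower bound uses the classical plan of attacking the algorithm's current state and averaging over offline solutions, as for metrical task systems [BLS92]. Marking phases and the combination of online algorithms go back at least to [FKL+91]. Theorem 3.2 rests on a fragmentation effect of the kind known for binary space partitions [PY92].

## B Missing Proofs from Section 2

### B.1 From Boxes to Cells

Let $K\ge2$ be any base, with $\Delta=K^m$ and $h=dm$, and put $\Lambda=h(2Km)^d$. An *arc* is a pair $(u,v)$ in which $v$ is a parent cell of $u$. We call $u$ its tail and $v$ its head. For any two cells $u\subseteq u'$, fix a path of arcs from $u$ to $u'$. It has at most $h$ arcs.

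The maximal $K$-adic subintervals of an interval $I$ partition $I$. At most $2K$ of them have any given order $a<m$, because the $K$-adic interval of order $a+1$ around each one contains an endpoint of $I$. The maximal cells inside a box are the products of these intervals. Hence a box has at most $(2Km)^d$ maximal cells, and every cell inside the box lies in exactly one of them.

Consider an edge of a box tree $T$, with child box $B$ and parent box $B'$. For each maximal cell of $B$, take the fixed path to the maximal cell of $B'$ that contains it. The edge thus *contributes* at most $\Lambda$ arcs, all inside $B'$. Let $A(T)$ be the set of arcs contributed by the edges of $T$. Let $S(T)$ consist of the heads of these arcs and the stored points, viewed as cells.

**Lemma B.1.**

1. *Every cell $u\ne U$ of $S(T)$ is the tail of an arc of $A(T)$.*
2. *A step of cost $x$ adds or removes at most $\Lambda x$ arcs of $A(T)$ in total.*
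3. *If a step of cost $x$ serves the query $Q$ starting from $T$, then at most $\Lambda x$ cells of $S(T)$ of positive level belong to $Q$.*

*Proof.* For (1), either $u$ is an interior cell of a contributed path and we are done, or $u$ is a maximal cell of the box of some node. In the second case, walk up from that node to the first ancestor in whose box $u$ is not maximal. This ancestor exists because the root carries $U$. The last edge of the walk contributes a nonempty path starting at $u$.

For (2), an edge that survives the step keeps both of its boxes, so it contributes the same arcs. At most $x$ edges are deleted or created.

For (3), such a cell is the head of an arc contributed by some edge. The parent box of this edge contains the cell, so it belongs to $Q$. The step therefore deletes the edge. At most $x$ edges are deleted, and each contributes at most $\Lambda$ heads. ∎

### B.2 Total Search Time

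A *push* is a call to Push. It is *primary* if Query makes it directly. A push at an internal node makes one *turn*, in which it advances the rotor of one child. The turn is a *wrap* if the rotor returns to $0$. Let $N$ be the number of primary pushes, $W$ the number of pushes at leaves, and $I$ the number of insertions.

We first show that enough primary pushes reach a leaf.

**Lemma B.2.** $N=O\big((8d)^h(W+I)\big)$.

*Proof.* Let $\gamma=8d$ and define
$$\Phi=\sum_{\text{nodes }u\ne U}r(u)\,\gamma^{-\mathrm{level}(u)}.$$
A primary push and its recursive calls make one turn on each of several consecutive levels. Let $u$ be the last node turned, and let $\ell$ be its level.

New nodes add nothing to $\Phi$. On level $\ell+i$, for $i\ge1$, at most one node wraps. At most $i$ nodes are deleted on that level, one for each turn on a lower level. The loss above level $\ell$ is therefore at most
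$$\sum_{i\ge1}(i+1)\,d\,\gamma^{-\ell-i}\le\gamma^{-\ell}\sum_{i\ge1}\frac{i+1}{8^i}<\tfrac12\gamma^{-\ell}.$$
If $u$ does not wrap, its term grows by $\gamma^{-\ell}$, so $\Phi$ grows by at least $\gamma^{-h}/2$. If $u$ wraps, it is a leaf, since otherwise another turn would follow. In that case $\Phi$ drops by at most $d$. The second case occurs exactly $W$ times.

An insertion leaves $\Phi$ unchanged, and a deletion lowers it by at most $d\sum_{i\ge0}\gamma^{-i}\le2d$. Each level below the root has at most $|P|$ nodes, so $\Phi\le2d|P|$. Since $\Phi$ starts at $0$, we get $(N-W)\gamma^{-h}/2-dW\le2dI$. ∎

Next we charge the pushes at leaves to the offline tree.

**Lemma B.3.** $W\le2\Lambda\cdot\mathrm{OPT}(\sigma)$.

*Proof.* Let $T_t$ be the optimal offline tree just before step $t$, and write $A_t=A(T_t)$ and $S_t=S(T_t)$. An *entry* is a pair $(e,j)$ with $e\in A_{j+1}\setminus A_j$. Call a push at $v$ during step $t$ *good* if $v\in S_t$. Every push at a leaf is good.

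By Lemma B.1(2), there are at most $\Lambda\cdot\mathrm{OPT}(\sigma)$ entries. The primary pushes of one query are at distinct cells of positive level. Each of these cells contains an opened box, so it belongs to the query. By Lemma B.1(3), there are at most $\Lambda\cdot\mathrm{OPT}(\sigma)$ good primary pushes.

Now consider a good push at $u$ in step $t$ that is not primary. It follows a wrap of $u$. Nodes are created with rotor $0$, so this wrap ends a *round* of $d(u)$ consecutive turns of $u$. The round contains one turn made by a push at each parent cell of $u$. Different rounds of the same cell do not interleave, even if the node is deleted and created again between them.

By Lemma B.1(1), some arc $(u,v)$ lies in $A_t$. Suppose that the round's push at $v$ occurred in step $t'\le t$. There are two cases.

- If $(u,v)\in A_{t'}$, then that push at $v$ is good. We let the push at $u$ point to it.
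- Otherwise there is an entry $((u,v),j)$ with $t'\le j<t$. We let the push at $u$ point to this entry.

A push makes at most one turn, so it belongs to at most one round and receives at most one pointer. The intervals $[t',t)$ of different rounds of $u$ are disjoint, so an entry also receives at most one pointer.

Pointers between pushes increase the level. Following them from the $W$ pushes at leaves thus gives $W$ disjoint chains. Each chain ends at a good primary push or at an entry, which proves the lemma. ∎

It remains to account for restructuring. A *move* detaches a subtree and deletes the non-root ancestors left childless, or attaches a subtree and creates its missing ancestors, or does both. Turns, insertions and deletions are moves.

**Lemma B.4.** *Suppose that a tree always has height at most $h$ and degrees at most $dK$. A request that opens $q$ nodes and then makes $y$ moves can be served by a step of cost $O(K(1+q+hy))$.*

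*Proof.* Call a node *touched* if it is a proper ancestor of a moved subtree just before or just after the move. At most $2hy$ nodes are touched.

The touched nodes of the old tree are closed under taking old parents. Indeed, when such a node is touched, either it still hangs from its old parent, or it was moved earlier and its old parent was touched then. An old node that is never touched keeps its entire subtree.

The step therefore deletes the root and the old nodes that were opened or touched, and builds the new top of the tree. Every node that it deletes or creates is the root, an opened node or a touched node. Each has at most $dK$ children. ∎

*Proof of Theorem 2.1.* A primary push leads to at most $h$ turns, which delete at most $h^2$ nodes. A listed cell is skipped only if it was deleted during the same query or is the root of an empty tree. So at most $|\sigma|+(h^2+1)N$ nodes are opened in total.

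By Lemma B.4, the total cost is $O(Kh^2(N+|\sigma|))$. Since $I\le|\sigma|\le\mathrm{OPT}(\sigma)$, Lemmas B.2 and B.3 bound this by
$$O\big(Kh^2(8d)^h\Lambda\big)\cdot\mathrm{OPT}(\sigma)=2^{O(m)}\cdot\mathrm{OPT}(\sigma).$$

For the space bound, keep records only for the root, the leaves, and the nodes with at least two children. There are $O(n)$ of these. Each record stores its cell, rotor and bounding box, together with any count or sum needed by the queries. It also stores the rotors of the maximal chain of non-root one-child nodes directly above it. These rotors determine the cells of the chain and take $O(h)$ bits, which is $O(1)$ words. All nodes of a chain have the same bounding box and are opened together. The list made by Query therefore also fits in $O(n)$ words.

To test whether a cell is a node, search down from the root through the nodes whose cells contain it. There are at most $(m+1)^d$ such nodes, each with at most $dK$ children. A move changes $O(h)$ records, whose boxes and sums are recomputed from their children. Each test and each move thus takes $Km^{O(1)}$ time. The running time, including the searches, exceeds the cost bound by a factor of at most $2^{O(m)}$. ∎

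### B.3 Optimality

We now prove Theorem 2.2. For an integer $s\ge4$, set
$$g=5s,\qquad G=2^g,\qquad M=3g(s+1),\qquad \eta=\frac{8^{-s}}{4s},\qquad \ell_j=3gj-g\quad(1\le j\le s+1).$$
Note that $\eta G=4^s/(4s)\ge2^s$.

Take the largest $s$ with $2^M\le\Delta$, so that $s=\Theta(\sqrt{\log\Delta})$. The point set is $\{0,\dots,2^M-1\}^3$, with any further coordinates equal to zero. Shrinking the universe to this set changes no costs. We may therefore assume that $d=3$, $\Delta=2^M$, $P=U$ and $n=\Delta^3$.

We apply Lemma B.1 to the *online* tree with base $K=2$, so that $\Lambda=O(M^4)$. Write $S$ for its current set $S(T)$. A cell with side lengths $2^a,2^b,2^c$ has *shape* $(a,b,c)$, *planar order* $a+b$ and *vertical order* $c$. By Lemma B.1(1), we can follow arcs from any cell of $S$ up to $U$ while staying in $S$. Each arc raises one of $a,b,c$ by one.

All queries will be horizontal planes or vertical segments that contain no grid point. Reporting and counting then open the same nodes, namely the root and the internal nodes whose boxes meet the range. Thickening these ranges by $1/4$ gives full-dimensional ranges with the same behavior.

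#### Three lemmas on the online tree

Let $Z(\ell,c)$ be the union of the cells of $S$ with planar order at most $\ell$ and vertical order greater than $c$. If this set is large, then some plane is expensive.

**Lemma B.5.** *If $|Z(\ell,c)|\ge\eta n$, then for some integer $i$ the plane $z=i2^c-\frac12$ meets at least $\eta\Delta^2/2^{\ell+1}$ cells of $S$.*

*Proof.* Consider the planes with $1\le i<\Delta/2^c$. A cell of planar order at most $\ell$ and vertical order $c'>c$ has at most $2^{\ell+c'}$ points. It meets $2^{c'-c}-1\ge2^{c'-c-1}$ of the planes. Hence there are at least $\eta n/2^{\ell+c+1}$ incidences between cells and planes. Averaging over the planes gives the claim. ∎

A *track* is a sequence of pairs $(\alpha_j,\beta_j)$, for $0\le j\le s$, of multiples of $g$. It starts at $(0,0)$, is nondecreasing in both coordinates, and satisfies $\alpha_j+\beta_j=\ell_j-g$ for $j\ge1$.

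Given a track, let $X_0=U$. For $j\ge1$, let $X_j$ be the union of the cells of $S$ of shape $(a,b,0)$ with
$$a+b=\ell_j,\qquad a\ge\alpha_j,\qquad b\ge\beta_j.$$

**Lemma B.6.** *Let $1\le j\le s$, and suppose that the pairs up to index $j-1$ have been chosen. If $|Z(\ell_s,0)|<\eta n$ and $|X_{j-1}|\ge(8^{-(j-1)}-\eta)n$, then pair $j$ can be chosen so that $|X_j|\ge8^{-j}n$.*

*Proof.* Let $p\in X_{j-1}\setminus Z(\ell_s,0)$. Start from a cell that places $p$ in $X_{j-1}$, or from $p$ itself if $j=1$. Follow arcs until the planar order is $\ell_j$. The resulting cell contains $p$, so its vertical order is $0$. Its shape $(a,b,0)$ satisfies $a\ge\alpha_{j-1}$ and $b\ge\beta_{j-1}$.

Round $a$ and $b$ down to multiples of $g$. The sum becomes $\ell_j-g$ or remains $\ell_j$. In the second case, subtract $g$ from a coordinate that exceeds its value in pair $j-1$. This gives a valid choice of pair $j$ for which $p\in X_j$.

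The sum of a pair exceeds that of its predecessor by at most $3g$, so there are at most four valid choices. One of them gives $|X_j|\ge(8^{-(j-1)}-2\eta)n/4\ge8^{-j}n$. ∎

A *run* of length $2^c$ is a cell of shape $(0,0,c)$. For $0\le\tau<s$, a run of length $G^{\tau+1}$ splits into $G$ runs of length $G^\tau$, which we call its *parts*. A set $Y\subseteq U$ is *$\tau$-rich* if it intersects at least $G/16$ parts of some run of length $G^{\tau+1}$. The next lemma is a robust form of the standard fact that a dense set of leaves in a tree must branch heavily somewhere.

**Lemma B.7.** *If $|Y|\ge8^{-s}n$, then there is a $\tau$ such that $Y$ remains $\tau$-rich after the removal of any set of at most $2\eta n$ points.*

*Proof.* Suppose not. For each of the $s$ values of $\tau$, remove a set of at most $2\eta n$ points that destroys $\tau$-richness. The remaining set $Y'$ has at least $8^{-s}n/2$ points and is not $\tau$-rich for any $\tau$. By induction on $\tau\le s$, each run of length $G^\tau$ contains at most $(G/16)^\tau$ points of $Y'$. Hence $|Y'|\le16^{-s}n<8^{-s}n/2$, a contradiction. ∎

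#### The adversary

The adversary maintains a track, a scale $\tau$, and sets $Y_1,\dots,Y_s$. The set $Y_j$ is the value that $X_j$ had when pair $j$ was last chosen. Pair $j$ is *stale* if $|Y_j\setminus X_j|>\eta n$. Initially the track and scale are arbitrary, and all pairs with $j\ge1$ are declared stale.

After the insertions, the adversary generates each query by applying the following rules in order, stopping as soon as a query is asked.

1. If $|Z(\ell_s,0)|\ge\eta n$, ask the plane given by Lemma B.5.
2. If some pair is stale, let $j$ be the least stale index and perform a *repair at $j$*. Choose pairs $j,\dots,s$ in order by Lemma B.6, record $Y_j,\dots,Y_s$, and choose $\tau$ for $Y_s$ by Lemma B.7.
3. If $|Z(\ell_{s+1},\tau g)|\ge\eta n$, ask the plane given by Lemma B.5.
4. Ask the segment described below.

Lemma B.6 applies in Rule 2 because Rule 1 did not apply, and because either $j=1$ or pair $j-1$ is not stale.

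In Rule 4, the set $(Y_s\cap X_s)\setminus Z(\ell_{s+1},\tau g)$ omits at most $2\eta n$ points of $Y_s$, so it is $\tau$-rich. Take a run $J$ witnessing this, and pick one point of the set in each of $G/16$ parts of $J$.

For each picked point, start from a cell that places it in $X_s$ and follow arcs until the planar order is $\ell_{s+1}$. The point is not in $Z(\ell_{s+1},\tau g)$, so the resulting cell has vertical order at most $\tau g$. These $G/16$ cells are therefore distinct.

Their projections to the $xy$-plane are dyadic rectangles of area $2^{\ell_{s+1}}$ through a common point. There are at most $\ell_{s+1}+1\le M$ such rectangles. So one rectangle $R$ is the projection of at least $G/(16M)$ of the cells. Its sides have orders at least $\alpha_s$ and $\beta_s$, respectively.

The query is the vertical segment through the center of $R$ that spans the $z$-range of $J$. It meets at least $G/(16M)$ cells of $S$. The convex hull of a dyadic interval contains the midpoint of a second dyadic interval only if it contains that whole interval. Hence *the segment meets only cells whose projections contain $R$*.

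#### The offline tree

Consider a sequence of shapes from $(0,0,0)$ to $(M,M,M)$ that raises one order by one at a time. It defines a binary KD tree on $U$, whose nodes are all the cells of these $3M+1$ shapes.

Draw uniform random bits $\omega_1,\dots,\omega_{s+1}$ once. The bits, the current track and the current scale determine a sequence of shapes as follows. There are $s+1$ *stages*, each of which raises either $a$ or $b$ by $3g$. Let $(a_j,b_j)$ be the values after stage $j$, with $(a_0,b_0)=(0,0)$.

- Stage $j$ raises $b$ if $a_{j-1}<\alpha_{j-1}$, and it raises $a$ if $b_{j-1}<\beta_{j-1}$. If neither holds, $\omega_j$ decides. Both cannot hold, since $a_{j-1}+b_{j-1}\ge\alpha_{j-1}+\beta_{j-1}$.
- Between stages $s$ and $s+1$, the order $c$ is raised from $0$ to $\tau g$.
- After stage $s+1$, first $c$ is raised to $M$, and then $a$ and $b$ are raised to $M$.

The offline algorithm serves each query with the tree of this sequence. When a repair changes the tree, it makes the change as part of the preceding step. The online algorithm is deterministic, so the queries, tracks and scales do not depend on $\omega$.

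We say that the tree has *escaped at $j$* if $a_j<\alpha_j$ or $b_j<\beta_j$.

**Lemma B.8.** *For every track, the tree has escaped at $s$ with probability at least $1-2^{-s}$.*

*Proof.* An escape persists to later stages, because the smaller order is not raised and the track is nondecreasing. If the tree has not escaped at $j\ge1$, then
$$\alpha_j\le a_j\le3gj-\beta_j=\alpha_j+2g.$$
Condition on $\omega_1,\dots,\omega_{j-1}$, and suppose that the tree has not escaped at $j-1$. Then $a_j$ is uniform on two values that differ by $3g$. At most one of them lies in the interval above. ∎

*Proof of Theorem 2.2.* Let $x_t$ be the online cost of step $t$, and let $C=\sum_tx_t$. We bound the offline cost of planes, segments and repairs in turn.

**Planes.** The query uses $(\ell,c)=(\ell_s,0)$ or $(\ell,c)=(\ell_{s+1},\tau g)$. By Lemmas B.5 and B.1(3), we have $x_t\ge\eta\Delta^2/(2^{\ell+1}\Lambda)$.

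The plane meets only cells of vertical order greater than $c$. In both cases, every offline shape with this property has planar order at least $\ell+g$. The plane meets at most $\Delta^2/(2^\ell G)$ cells of each such shape. So the offline search costs
$$O\Big(\frac{M\Delta^2}{2^\ell G}\Big)=O\Big(\frac{M\Lambda}{\eta G}\Big)\,x_t=O(M\Lambda2^{-s})\,x_t.$$

**Segments.** By Lemma B.1(3), we have $x_t\ge G/(16M\Lambda)$. An offline cell met by the segment has a projection containing $R$. Its planar order is thus at least $\ell_{s+1}>3gs$, so its vertical order is at least $\tau g$. The segment therefore meets at most $G$ cells of each offline shape.

Suppose now that the tree has escaped at $s$. Then $a<\alpha_s$ or $b<\beta_s$ continues to hold until $c$ reaches $M$. Until then, no projection contains $R$. The segment therefore meets at most one cell of each shape. By Lemma B.8, the expected offline search cost is
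$$O\big(M(1+2^{-s}G)\big)=O(M^2\Lambda2^{-s})\,x_t.$$

**Repairs.** Stages $1,\dots,j$ depend only on $\omega$ and on pairs $0,\dots,j-1$. A repair at $j$ therefore preserves the offline subtrees rooted at the cells of shape $(a_j,b_j,0)$. There are $n/2^{3gj}$ of these, so the change costs $O(n/(2^{\ell_j}G))$.

Consider a repair at $j$ other than the very first repair. Since pair $j$ was last chosen, more than $\eta n$ points have left $X_j$. So more than $\eta n/2^{\ell_j}$ cells of planar order $\ell_j$ and vertical order $0$ have left $S$. Each such departure removes an arc having that cell as its head.

No removal is counted for two repairs. Repairs at different indices count heads of different planar orders, and repairs at the same index count disjoint periods of time. By Lemma B.1(2), the sum of $\eta n/2^{\ell_j}$ over these repairs is at most $\Lambda C$. Their total offline cost is thus $O(\Lambda C/(\eta G))=O(\Lambda2^{-s})\,C$.

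**Total.** The offline algorithm inserts each point at cost $O(1)$, by joining it to the previous tree just below the root. Building its first KD tree and making the first repair cost $O(n)$. Some choice of $\omega$ does at least as well as the expectation, so
$$\mathrm{OPT}(\sigma)\le O(n)+O(M^6\,2^{-s})\,C.$$
After at least $n2^s$ queries we have $C\ge n2^s$, and the first term is absorbed by the second. Since $M=O(s^2)$, we conclude that $C/\mathrm{OPT}(\sigma)=\Omega(2^s/s^{12})=2^{\Omega(\sqrt{\log\Delta})}$. ∎

## C Missing Proofs from Section 3

### C.1 Retrained Trees

*Proof of Theorem 3.1.* Use base $K=2$ and $m=\lceil\log\Delta\rceil$. Then $h=O(m)$ and $\Lambda=O(m^{d+1})$, and each point lies in $f=(m+1)^d$ cells.

**The algorithm.** Each point $p$ keeps a *route*, which is a path of arcs from $p$ to $U$. It also keeps a set of *marked* cells, none of which lies on its route. A cell is *live* if it lies on some route. Every live cell other than $U$ points to one of its live parent cells. The tree consists of the cells reached from the points by following pointers.

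A newly inserted point gets an arbitrary route and no marks. Whenever a cell becomes live, it points along the route that made it live.

After a search, process the cell $v$ of each opened node as follows, skipping $v$ if it is no longer live.

1. Choose a point $p$ whose route contains $v$, and mark $v$ for $p$.
2. Give $p$ a route that avoids its marked cells. If none exists, then $p$ *fails*: erase its marks and give it any route.
3. Redirect each live cell whose pointer leads to a cell that is no longer live. A live parent cell exists, because the cell lies on a route.

**Cost per mark.** Each mark causes at most $h$ cells to stop being live, and each of these receives at most $2d$ pointers. So a mark causes $O(h)$ redirections. We carry these out one at a time and discard the old cells afterwards, so that each redirection is at most one move. At most $h$ opened cells are skipped per mark. By Lemma B.4, the total cost is $O(h^2)$ per mark, plus $O(h)$ per insertion.

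**Number of marks.** Each mark is new for its point, so a point collects at most $f$ marks before they are erased. If there are $F$ failures, then there are at most $f(F+n)$ marks.

Consider one period of the optimal retrained tree, served by a tree $T$. By Lemma B.1(1), each point $p$ has a path to $U$ in $A(T)$. When $p$ fails, this path contains a cell marked for $p$. Unless this is the first failure of $p$ in the period, the mark was made during the period, and we charge the failure to it.

Each mark is charged at most once, since it is then erased. A charged mark lies on a cell of $S(T)$ of positive level, and this cell belongs to the query that caused the mark. A query marks each cell at most once. By Lemma B.1(3), the number of charged marks is at most $\Lambda$ times the search cost of the period.

At most $n$ failures per period are uncharged, so $F\le\Lambda\cdot\mathrm{FIX}(\sigma)$. The total cost is
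$$O(h^2f\Lambda)\cdot\mathrm{FIX}(\sigma)=O(m^{2d+3})\cdot\mathrm{FIX}(\sigma).$$

**Implementation.** Keep the live cells in a balanced search tree, each with a list of the routes through it. Routes and marks take $O(nf)$ words. A new route is found by a graph search on the $f$ cells containing $p$. Each mark and each insertion thus takes $m^{O(1)}$ time. ∎

### C.2 Separated Trees

*Proof of Theorem 3.2.* For $k\ge2$, let
$$P=\{(x,y,z):1\le x,y\le2k+1,\ 1\le z\le k,\ x\text{ or }y\text{ is odd}\}.$$
Then $n=\Theta(k^3)$. A *batch* consists of the $k^2$ vertical lines with $x,y\in\{2,4,\dots,2k\}$ and the $k-1$ planes $z=i+\frac12$ with $1\le i<k$. None of these ranges contains a point of $P$. Let $\sigma$ insert $P$ and then ask $r\ge k$ batches.

**A fixed box tree.** The points with odd $x$ form $k+1$ *walls* of constant $x$. The remaining points form $k+1$ walls of constant odd $y$. Give the root one child for each of the two families. Organize each family as a balanced binary tree over its walls, in order. Organize each wall as a balanced binary tree over its rows of constant $z$, in order, and each row as any binary tree.

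A query line meets no wall, and it meets at most one node per depth in each family. It costs $O(\log k)$. A query plane meets $O(k)$ nodes above the walls, $O(\log k)$ nodes in each wall, and no row. It costs $O(k\log k)$. Hence $\mathrm{FIX}(\sigma)\le n+O(rk^2\log k)=O(rk^2\log k)$.

**Any separated tree.** Take the tree at the start of a batch, and consider its maximal subtrees whose roots are not deleted during the batch. The edge above each of them is deleted, so the batch costs at least their number.

The boxes of these subtrees are pairwise disjoint, cover $P$, and meet no query of the batch. In particular, each box has constant $z$ and contains no integer point with both $x$ and $y$ even.

Fix odd $x,y\le2k-1$ and any $z$. The box containing $(x,y,z)$ does not contain $(x+1,y+1,z)$. It therefore misses $(x+1,y,z)$ or $(x,y+1,z)$.

In the first case, consider the box containing $(x+1,y,z)$. By disjointness it does not contain $(x,y,z)$, and by parity it does not contain $(x+1,y-1,z)$. So $(x+1,y,z)$ is its least corner. In the second case, $(x,y+1,z)$ is the least corner of a box by the same argument.

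Different triples $(x,y,z)$ give different corners, so there are at least $k^3$ boxes. The total cost is at least $rk^3=\Omega(k/\log k)\cdot\mathrm{FIX}(\sigma)$. ∎

### C.3 Consistency and Robustness

*Proof of Corollary 3.3.* Contract all non-root one-child nodes in $T$ and in the rotor tree. This turns each step into a valid step of no greater cost. Both trees now have $O(n)$ edges, so each step, and each switch between the two trees, costs $O(n)$.

Serve the insertions and build $T$ at total cost $O(n)$, while simulating the insertions in the rotor tree. Then alternate between two kinds of phases, where $\kappa$ is a sufficiently large constant.

- Use $T$ until the phase has cost at least $\kappa n/\varepsilon$.
- Use the rotor tree, resumed from its last state, until the phase has cost at least $n$.

A rotor phase and its two switches cost at most $\kappa n$. This is at most $\varepsilon$ times the cost of the preceding phase of $T$, which gives the first bound.

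A phase of $T$ and its switches cost $O(n/\varepsilon)$, and every such phase except the first follows a complete rotor phase. So the total cost is $O(1/\varepsilon)$ times the sum of $n$ and the cost of the rotor tree.

The rotor tree sees a subsequence $\sigma'$ of $\sigma$ that contains all the insertions. An offline algorithm can merge the step of an omitted query into the preceding step, so $\mathrm{OPT}(\sigma')\le\mathrm{OPT}(\sigma)$. Since $n\le\mathrm{OPT}(\sigma)$, Theorem 2.1 gives the second bound. ∎
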